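\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mc}{\mathcal}
\newcommand{\ep}{\varepsilon}
\newcommand{\qm}{\mathord{?}}

\begin{document}

\title{Joint Empirical Coordination with Finite Lookahead:\\ The Exact Limit of Finite-Letter Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder observes an i.i.d.\ source $a$ symbols ahead, and a decoder observes the output of a discrete memoryless channel $d$ symbols ahead. Each lookahead is an integer or is infinite. The achievable joint distributions of source and channel symbols have single-letter descriptions when one device is non-causal and the other is causal or strictly causal. We determine how far such descriptions extend. We call a formula finite-letter if it is built from finitely many real variables by arithmetic, logarithms, inequalities and quantifiers. This covers the usual information constraints with auxiliary variables of bounded cardinality. When at least one lookahead is finite, we prove that the region has such a formula for all finite sources and channels if and only if $a+d<0$ or neither lookahead is a positive integer. The same constructions exclude a general finite-letter formula, at every finite positive lookahead, for four classical problems: rate-distortion with decoder side information, capacity-cost with encoder state information, causal source coding, and real-time transmission. For a uniform binary source with side information erased with probability below $1/2$, lookahead one and erasure distortion, we compute the distortion-rate function exactly. It is a polygon with infinitely many corners.
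\end{abstract}

\section{Introduction}

Autonomous devices that share an objective have to coordinate what they do with what they observe. In the simplest network, an encoder observes a source, acts on a noisy channel, and is followed by a decoder that acts in turn. Their long-run utility depends on the empirical distribution of the four sequences of symbols. Which distributions they can produce depends on timing: how early the encoder learns the source, and how long the decoder may wait before it acts.

Empirical coordination was developed in \cite{GHN} for a repeated game and in \cite{CPC} for networks. Cuff and Schieler \cite{CS} solved the point-to-point problem for a causal or strictly causal encoder and a non-causal decoder. Le Treust \cite{LT} solved it for a non-causal encoder and a causal or strictly causal decoder; see also \cite{LLB}. He also observed that delaying a strictly causal decoder further does not change the region. These results leave out devices that see a finite number of symbols ahead.

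The same gap occurs in older problems. Decoder side information has a single-letter solution when it is causal \cite{WE} and when it is non-causal \cite{WZ}. So does encoder state information \cite{Sh58,GP}. For a finite positive lookahead, Weissman and El Gamal \cite{WE} obtained computable infinite-letter expressions for both problems. Neuhoff and Gilbert \cite{NG} solved causal source coding without lookahead. Asnani and Weissman \cite{AW} studied real-time transmission with lookahead through average-cost optimality equations. These works do not decide whether a finite formula exists.

What should count as a single-letter formula is itself a long-standing question \cite{Ko,Li,HMM}. Recent uncomputability theorems exclude computable formulas for several networks; see \cite{Unc} and its references. That approach cannot apply to the functions of \cite{WE}, which are computable.

In this paper, we decide whether a finite-letter formula exists for every pair of lookaheads in which at least one is finite. Apart from cases in which time-sharing of symbol-by-symbol codes is optimal, a formula exists only for the regions found in \cite{CS} and \cite{LT}. In each remaining case, the failure occurs for one fixed source and one fixed channel. The four classical problems above are settled in the same way.

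The obstruction is geometric. By a theorem of Wilkie \cite{Wi}, a concave function given by a finite-letter formula has finitely many corners, and we construct trade-offs with infinitely many. A related use of semialgebraic geometry was proposed for entropy regions in \cite{GMM}. Our constructions also draw on the countable belief orbits of Blackwell \cite{Bl}, on dynamic programming over beliefs \cite{WV,BMT,AW}, and on the way finite clusters create singularities in disordered chains \cite{DVP}. The main task is to prove that no code, however long, rounds these corners off.

Sec.~\ref{sec:model} defines the model and finite-letter formulas. Sec.~\ref{sec:main} states the classification and its consequences. Sec.~\ref{sec:example} solves the binary example, and Sec.~\ref{sec:conclusion} concludes. The proofs are in App.~\ref{app:positive}--\ref{app:corollary}.

\section{System model}\label{sec:model}

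All alphabets are finite. Logarithms are in base two, $h$ is the binary entropy, and $x^+=\max(x,0)$. For a sequence of length $n$, we write $U^j=(U_1,\ldots,U_{\min(j,n)})$, which is empty if $j\le0$. The source $U^n$ is i.i.d.\ with distribution $\PP(u)$. The channel $\mc T(y|x)$ is memoryless and has no feedback.

\begin{definition}
Let $a,d\in\Z\cup\{\infty\}$. A code of length $n$ with lookaheads $(a,d)$ consists of maps
\begin{equation}
X_i=f_i(U^{i+a}),\qquad V_i=g_i(Y^{i+d}),\qquad i=1,\ldots,n.
\end{equation}
A distribution $\QQ(u,x,y,v)$ is achievable if there are such codes, one for each $n$, for which the empirical distribution of $(U^n,X^n,Y^n,V^n)$ converges to $\QQ$ in probability. The set of achievable distributions is $\A_{a,d}$.
\end{definition}

The lookaheads $-1$, $0$ and $\infty$ describe a strictly causal, a causal and a non-causal device. The \emph{mean distribution} of a code is the average over $i$ of the distributions of $(U_i,X_i,Y_i,V_i)$.

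\begin{lemma}\label{lem:mean}
The set $\A_{a,d}$ is compact and convex. It is the closure of the set of mean distributions of codes.
\end{lemma}
\begin{IEEEproof}
The set is closed by a diagonal argument. Convergence in probability implies convergence of the mean distributions. Conversely, using fixed codes on consecutive blocks respects both lookaheads. By the law of large numbers, this achieves any convex combination of their mean distributions.
\end{IEEEproof}

\begin{definition}\label{def:fl}
A subset of a Euclidean space is \emph{finite-letter} if it is obtained by finitely many unions, intersections, complements and coordinate projections from sets of the form
\begin{equation}
\big\{t\in\R^k:\ \mathsf p(t_1,\ldots,t_k,2^{t_1},\ldots,2^{t_k})\ge0\big\},
\end{equation}
where $\mathsf p$ is a real polynomial. A function is finite-letter if its graph is.
\end{definition}

These are the sets definable in the real exponential field. Projections and complements express the quantifiers over real numbers, and hence closures, infima and limits in a real parameter. A distribution on a finite alphabet is a finite list of real numbers. Its Markov chains are polynomial identities and its entropies are finite-letter functions. Definition~\ref{def:fl} therefore covers information constraints on any fixed number of letters, with any fixed number of auxiliary variables of bounded cardinality and any alternation of maxima and minima. The formula and the cardinality bounds may depend on the source and the channel.

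A \emph{corner} of a concave or convex function is an interior point of its interval of definition at which it is not differentiable.

\begin{lemma}\label{lem:corner}
1) A concave or convex finite-letter function on an interval has finitely many corners.\\
2) If $\Lambda=c\Lambda_1+\Lambda_2$, with $c>0$ and $\Lambda_1,\Lambda_2$ finite and concave, then every corner of $\Lambda_1$ is a corner of $\Lambda$.
\end{lemma}
\begin{IEEEproof}
Wilkie's theorem \cite{Wi} states that the real exponential field is o-minimal: every finite-letter subset of $\R$ is a finite union of points and intervals. The set of corners is finite-letter, since differentiability is expressed with quantifiers. It is also countable, so it is finite. For 2), the derivatives of concave functions only jump downward, so their jumps cannot cancel.
\end{IEEEproof}

\section{Main results}\label{sec:main}

\subsection{Classification of the lookaheads}

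\begin{theorem}\label{th:main}
Let $(a,d)\ne(\infty,\infty)$. The set $\A_{a,d}$ is finite-letter for every finite source and channel if and only if one of the following conditions holds:\\
1) $a+d<0$;\\
2) neither $a$ nor $d$ belongs to $\{1,2,3,\ldots\}$.\\
If both fail, there are a source and a channel with rational probabilities for which $\A_{a,d}$ is not finite-letter.
\end{theorem}

Sufficiency is proved in App.~\ref{app:positive}. If both conditions fail, there are three cases. App.~\ref{app:decoder} treats $a=\infty$ with $1\le d<\infty$. App.~\ref{app:encoder} treats $1\le a<\infty$ with $d=\infty$. App.~\ref{app:both} treats finite $(a,d)\neq(0,0)$ with $a+d\ge0$.

\textit{Proof ideas:} In each case, we optimize over $\A_{a,d}$ an objective with a parameter $\theta$. The value would be a finite-letter function of $\theta$ if $\A_{a,d}$ were finite-letter. We show that it has infinitely many corners.

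$\bullet$ A decoder with finite lookahead can recover a run of bits from their differences and one unerased observation. Each length of run becomes useful at a different price.

$\bullet$ An encoder with finite lookahead gains by quantizing overlapping pairs of bits. The belief about the next bit then runs through the ratios $\frac12,\frac13,\frac25,\frac38,\ldots$ of Fibonacci numbers, and each belief produces its own corner.

$\bullet$ When both lookaheads are finite, a requirement of maximal reliability forces the encoder to be a shift register. The decoder then faces a hidden Markov process whose posterior has infinitely many atoms.

\begin{remark}[Scope]
In the negative cases, no $k$-letter bound with bounded auxiliary alphabets is tight, whatever $k$ is. The theorem does not exclude infinite series, Bellman equations, or expressions with unbounded auxiliary alphabets such as the one in \cite{BC}. It makes no claim about $(a,d)=(\infty,\infty)$.
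\end{remark}

\subsection{Particular cases}

Each problem below has a single-letter solution at lookahead zero and another at infinite lookahead. These solutions hold for every distortion or cost table. We therefore regard the optimal performance as a function of the entries of the table and of the constraint level, when there is one.

\begin{corollary}\label{cor:classical}
Let $k\ge1$ be an integer. For each of the following problems, there are fixed finite alphabets and fixed source and channel statistics for which the optimal performance is not finite-letter.
\begin{enumerate}
\item The rate-distortion function of an i.i.d.\ pair $(U,Y)$, when the $i$-th reconstruction depends on the message and on $Y^{i+k}$ \cite{WE}.
\item The capacity under an input cost constraint of a memoryless channel with i.i.d.\ states $U^n$, when the $i$-th input depends on the message and on $U^{i+k}$ \cite{WE}.
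\item The least entropy rate of a reproduction of an i.i.d.\ source at a given distortion, when the $i$-th reproduction depends on $U^{i+k}$ \cite{NG}.
\item The least distortion of an i.i.d.\ source sent over a memoryless channel with $X_i=f_i(U^i)$ and $V_i=g_i(Y^{i+k})$ \cite{AW}.
\end{enumerate}
\end{corollary}

The proof is in App.~\ref{app:corollary}.

\section{Example: erased side information}\label{sec:example}

Let $S^n$ be i.i.d.\ uniform bits. The side information $Y_i$ equals $S_i$, except that it is erased with probability $\ep$, independently over time. The encoder observes $S^n$ and sends a message $M$ of rate $R$. The decoder outputs $V_i=g_i(M,Y^{i+1})\in\{0,1,\qm\}$. The expected frequency of wrong bits must tend to zero. We denote by $D(R)$ the least asymptotic expected frequency of the symbol $\qm$.

\begin{theorem}\label{th:polygon}
For $0<\ep<1/2$ and $0\le R\le1$,
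\begin{equation}\label{eq:polygon}
D(R)=\frac{\ep^2}{1-\ep}(1-R)+(1-\ep)(1-2\ep)\sum_{j\ge2}\ep^{j-1}\big(j(1-R)-1\big)^+ .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:polygon}. The function \eqref{eq:polygon} has a corner at each rate $R=1-1/k$ with $k\ge2$. At that rate, an optimal code cuts the source into blocks of $k$ bits and sends the $k-1$ differences of consecutive bits. The function is easy to compute, and by Lemma~\ref{lem:corner} it is not finite-letter.

\section{Conclusion}\label{sec:conclusion}

We have determined which pairs of lookaheads, with at least one of them finite, admit a finite-letter description of point-to-point empirical coordination. The formulas of \cite{CS} and \cite{LT} for a causal device cannot be extended by even one symbol of lookahead. The same holds for the causal formulas for side information and for capacity-cost with state information. Our constructions use the order of time, so they do not apply when both devices are non-causal.

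\appendices

\section{Sufficiency in Theorem \ref{th:main}}\label{app:positive}

\subsection{Both lookaheads are finite}

Here $a+d<0$ or $(a,d)=(0,0)$. We show that the distribution of each $(U_i,X_i,Y_i,V_i)$ is a mixture of distributions of codes of length one. By Lemma~\ref{lem:mean}, the region is then a polytope.

For $(a,d)=(0,0)$, it suffices to condition on $(U^{i-1},Y^{i-1})$. If $a+d<0$, then $Y^{i+d}$ is independent of $U_i$. For $d<0$, the distribution has the form $\PP(u)\QQ(v)\QQ(x|u,v)\mc T(y|x)$, where $\QQ(x|u,v)$ does not depend on $u$ if $a<0$. For $d\ge0$, we have $a<0$ and the form is $\PP(u)\QQ(x)\mc T(y|x)\QQ(v|x,y)$. Both are mixtures of the required kind.

\subsection{One lookahead is infinite}

By \cite[Theorems III.1 and V.1]{LT} and \cite[Theorems 2 and 3]{CS}, the following regions consist of the marginals of the distributions on the left that satisfy the inequality on the right:
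\begin{align*}
\A_{\infty,-1}:&\ \ \PP(u)\QQ(x,v,w|u)\mc T(y|x), && I(W;Y|V)\ge I(U;V,W),\\
\A_{\infty,0}:&\ \ \PP(u)\QQ(x,w,z|u)\mc T(y|x)\QQ(v|y,z), && I(W;Y|Z)\ge I(U;W,Z),\\
\A_{0,\infty}:&\ \ \PP(u)\QQ(w)\QQ(x|u,w)\QQ(z|u,w)\mc T(y|x)\QQ(v|y,w,z), && I(W,Z;Y)\ge I(W,Z;U).
\end{align*}
The region $\A_{-1,\infty}$ is given by the last line with $W=X$. The support lemma \cite{EK}, applied to one auxiliary variable at a time, bounds the cardinalities. These four regions are therefore finite-letter.

Interleaving $k$ copies of a code turns a lookahead $-1$ into $-k$ and preserves the mean distribution. Hence $\A_{\infty,-k}=\A_{\infty,-1}$ and $\A_{-k,\infty}=\A_{-1,\infty}$ for all $k\ge1$.

\section{Proof of Theorem \ref{th:polygon}}\label{app:polygon}

Fix $0<\ep<1/2$ and define
\begin{equation}\label{eq:ell}
\ell_k=\sum_{j=1}^{k-1}\ep^{j+1}+\ep^k=\frac{\ep^2+(1-2\ep)\ep^k}{1-\ep},\qquad k\ge1.
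\end{equation}
This sequence is strictly decreasing. If the decoder knows the differences within a block of $k$ bits, it misses the $j$-th bit exactly when the first $\min(j+1,k)$ observations are erased. The expected number of missed bits is thus $\ell_k$.

\subsection{An entropy inequality}

\begin{lemma}\label{lem:chain}
Let the bits $S^m$ and the random variable $M$ have any joint distribution. Let $Y^m$ be obtained from $S^m$ by independent erasures of probability $\ep$. Put $r_t=H(S_t|S^{t-1},M)$ and $\rho_{s,j}=r_{s+1}+\cdots+r_{s+j}$. Then
\begin{equation}\label{eq:chain}
\sum_{i=1}^mH(S_i|M,Y^{i+1})\ge\sum_{t=1}^m\ell_{m-t+1}r_t+(1-\ep)(1-2\ep)\sum_{j=1}^m\sum_{s=0}^{m-j}\ep^{j-1}(\rho_{s,j}-1)^+ .
\end{equation}
In particular, the left side is at least $\ell_mH(S^m|M)$.
\end{lemma}

\begin{IEEEproof}
All entropies are conditional on $M$. Put $c_0=1$ and $c_s=1-\ep$ for $s\ge1$. For $0\le s<i$, consider the event that positions $s+1,\ldots,i$ are erased and that either $s=0$ or position $s$ is not erased. Its probability is $c_s\ep^{i-s}$. On this event we reveal $S^s$, which can only lower the entropy of $S_i$.

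For fixed $s$, write $N=m-s$, $\alpha_j=H(S_{s+j}|S^s)$ and $\gamma_j=H(S_{s+j}|S^s,S_{s+j+1})$. Distinguishing whether position $i+1$ is erased, we find that the left side of \eqref{eq:chain} is at least $\sum_{s=0}^{m-1}c_sT_s$, where
\begin{equation}
T_s=\sum_{j=1}^{N-1}\ep^j\big(\ep\alpha_j+(1-\ep)\gamma_j\big)+\ep^N\alpha_N .
\end{equation}
Let $b_j=\gamma_1+\cdots+\gamma_{j-1}$. The chain rule, applied backward from $S_{s+j}$, gives $\rho_{s,j}\le\alpha_j+b_j$. Since $\alpha_j\le1$ and $b_j\ge0$, we also have $b_j\ge(\rho_{s,j}-1)^+$. Therefore
\begin{align}
T_s&=\sum_{j<N}\ep^{j+1}(\alpha_j+b_j)+\ep^N(\alpha_N+b_N)+(1-2\ep)\sum_{j\le N}\ep^{j-1}b_j\label{eq:abel}\\
&\ge\sum_{j<N}\ep^{j+1}\rho_{s,j}+\ep^N\rho_{s,N}+(1-2\ep)\sum_{j\le N}\ep^{j-1}(\rho_{s,j}-1)^+.\label{eq:abel2}
\end{align}
Equation \eqref{eq:abel} is a summation by parts with $\gamma_j=b_{j+1}-b_j$ and $b_1=0$. Equation \eqref{eq:abel2} uses the two bounds above.

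For $t>s$, the coefficient of $r_t$ in the first two terms of \eqref{eq:abel2} is $\ep^{t-1-s}\ell_{m-t+1}$. Since $\sum_{s<t}c_s\ep^{t-1-s}=1$ and $c_s\ge1-\ep$, summing over $s$ proves \eqref{eq:chain}.
\end{IEEEproof}

\subsection{Achievability and converse}

Sending the differences within blocks of length $k$ achieves the point $(1-1/k,\ell_k/k)$, and sending every bit achieves $(1,0)$. By \eqref{eq:ell}, these points lie on the graph of \eqref{eq:polygon}. The graph is a segment between consecutive points, so time-sharing achieves all of it.

For the converse, apply Lemma~\ref{lem:chain} with $m=n$. If $V_i$ is a wrong bit with probability $\delta_i$, then
\begin{equation}
H(S_i|M,Y^{i+1})\le\Pr(V_i=\qm)+h(\delta_i).
\end{equation}
The average of the $h(\delta_i)$ tends to zero by concavity. Moreover $\sum_tr_t\ge n(1-R)$ and $\ell_k\ge\ep^2/(1-\ep)$. For each $j$, we have $\sum_s\rho_{s,j}\ge j\sum_tr_t-j^2$, so
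\begin{equation}
\sum_s(\rho_{s,j}-1)^+\ge\big(jn(1-R)-j^2-n\big)^+ .
\end{equation}
Dividing \eqref{eq:chain} by $n$ and applying Fatou's lemma to the sum over $j$ gives the lower bound \eqref{eq:polygon}.

\section{Non-causal encoder and finite decoder lookahead}\label{app:decoder}

Fix $1\le d<\infty$. We first solve a source coding problem and then embed it in $\A_{\infty,d}$.

\subsection{A source made of clusters}

The source takes the values $*,0,1$ with probabilities $\frac12,\frac14,\frac14$, so that $H(U)=\frac32$. A time is \emph{active} if $U_i\ne*$, and its \emph{flag} $F_i$ indicates this. The side information $Y_i$ is $U_i$, erased with probability $\ep=1/4$. The decoder outputs $V_i=g_i(M,Y^{i+d})\in\{*,0,1,\qm\}$. This output is an \emph{error} unless $V_i=U_i$, or $V_i=\qm$ at an active time. For $\theta>0$, let $\Lambda(\theta)$ be the infimum of $R+\theta D$ over sequences of codes with rate $R$, frequency $D$ of $\qm$, and vanishing frequency of errors.

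A \emph{cluster} is a maximal set of active times whose consecutive gaps are at most $d$. Its \emph{shape} $\omega$ is this set up to translation. Let $\nu_\omega>0$ be the probability that a cluster of shape $\omega$ starts at a given time of a two-sided source sequence. Then $\sum_\omega\nu_\omega|\omega|=\frac12$.

A \emph{local decoder} $g$ for $\omega$ outputs, at each $i\in\omega$, a symbol of $\{0,1,\qm\}$ that depends on the observations in $\omega$ up to time $i+d$. For $s\in\{0,1\}^\omega$, let $c_g(s)$ be its expected cost when the cluster contains $s$. Each $\qm$ costs $\theta$ and each error costs $K\in(0,\infty]$. Define
\begin{equation}\label{eq:local}
\Lambda^K_\omega(\theta)=\min_{g,P}\big(\E_P[c_g]-H(P)\big)=-\max_g\log\sum_s2^{-c_g(s)},
\end{equation}
where $P$ ranges over distributions on $\{0,1\}^\omega$. This function is concave in $\theta$ and lies in $[-|\omega|,0]$. There are finitely many local decoders, so $\Lambda^K_\omega\to\Lambda^\infty_\omega$ as $K\to\infty$.

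\begin{lemma}\label{lem:clusters}
We have $\Lambda(\theta)=\frac32+\sum_\omega\nu_\omega\Lambda^\infty_\omega(\theta)$. This remains true if the rate is measured by $H(M)/n$.
\end{lemma}

\begin{IEEEproof}
\emph{Achievability.} The encoder sends the flags, at rate one. Fix finitely many shapes and, for each, an optimal pair $(g,P)$ for $K=\infty$. Given the flags, the contents $S$ of the clusters of one shape are i.i.d.\ uniform. By the covering lemma \cite{EK}, any rate above $|\omega|-H(P)$ bits per cluster suffices to describe words $W$ such that the empirical distribution of $S\oplus W$ approaches $P$. The decoder adds $W$ to its observations, applies $g$, and adds $W$ to the resulting bits. Clusters of the other shapes are sent verbatim. Enlarging the set of shapes gives the upper bound.

\emph{Converse.} Fix $m$ and a finite $K$, and cut time into blocks of length $m$. For the block $I=\{t+1,\ldots,t+m\}$, put $G=(M,U^t)$. Then
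\begin{equation}\label{eq:blocks}
H(M)\ge I(U^n;M)\ge\sum_I\Big(\tfrac32m-H(F_I|G)-H(U_I|G,F_I)\Big).
\end{equation}
With probability at least $\ep^{m+d}$, all observations from $t+1$ to $t+m+d$ are erased. This event is independent of the source, the message and the earlier erasures. On it, the outputs in $I$ depend only on $G$ and the earlier erasures. Hence $F_I$ can be guessed from $G$ with an error probability of at most $\ep^{-m-d}$ times the expected number of errors in $I$. By Fano's inequality, the average of $H(F_I|G)$ over the blocks tends to zero.

Call a cluster complete if it lies in $I$ together with the $d$ times on each side of it. Cluster sizes have geometric tails, so the expected number of other active times in $I$ is bounded independently of $m$. Each of these contributes at most one bit to $H(U_I|G,F_I)$.

Expand this entropy in the order of time. For a complete cluster, condition on $G$, on $F_I$, on the earlier symbols in $I$, and on all erasures outside the cluster. The decoder is then a local decoder, because its lookahead does not reach the next cluster. By \eqref{eq:local}, its cost minus the conditional entropy of the cluster is at least $\Lambda^K_\omega$. The expected number of complete clusters of shape $\omega$ is at most $m\nu_\omega$, and $\Lambda_\omega^K\le0$. Since the frequency of errors vanishes, \eqref{eq:blocks} yields
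\begin{equation}
R+\theta D\ge\tfrac32+\sum_\omega\nu_\omega\Lambda^K_\omega(\theta)-O(1/m).
\end{equation}
Let $m\to\infty$, and then let $K\to\infty$ using dominated convergence.
\end{IEEEproof}

\subsection{The corners}

In the shape $\omega_k=\{0,d,\ldots,(k-1)d\}$, the decoder sees one active symbol ahead. If a pair $(g,P)$ makes no errors, Lemma~\ref{lem:chain} shows that its expected number of symbols $\qm$ is at least $\ell_kH(P)$. Hence $\Lambda^\infty_{\omega_k}(\theta)=0$ for $\theta\ge1/\ell_k$. Taking $P$ uniform on the two constant words gives $\Lambda^\infty_{\omega_k}(\theta)\le\theta\ell_k-1$ for every $\theta$. So $\Lambda^\infty_{\omega_k}$ has a corner at $1/\ell_k$. By Lemmas~\ref{lem:corner} and~\ref{lem:clusters}, $\Lambda$ has a corner at each of the distinct points $1/\ell_k$.

\subsection{Embedding in the coordination problem}

Let $X=(X',Z)\in\mc U\times\{1,\ldots,4\}$. The channel erases $X'$ with probability $1/4$ and delivers $Z$ unchanged. We claim that
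\begin{equation}\label{eq:embed1}
\Lambda(\theta)=\min\big\{H_\QQ(Z)+\theta\QQ(V=\qm):\ \QQ\in\A_{\infty,d},\ \QQ(X'\ne U)=\QQ(\text{error})=0\big\}.
\end{equation}
Given a source code of rate $R<2$, set $X'=U$. Send the message of each block during the preceding block, as a $Z$-sequence of a fixed type with entropy slightly above $R$. This shows that the minimum is at most $\Lambda(\theta)$.

Conversely, take codes that achieve a feasible $\QQ$. Let $M$ consist of $Z^n$ and the list of pairs $(i,X'_i)$ with $X_i'\ne U_i$. Then $H(M)\le nH_\QQ(Z)+o(n)$. Each channel output is a function of $M$ and of $U_i$ passed through the same erasure. Lemma~\ref{lem:clusters} therefore gives the other inequality.

By \eqref{eq:embed1} and Lemma~\ref{lem:corner}, $\A_{\infty,d}$ is not finite-letter.

\section{Finite encoder lookahead and non-causal decoder}\label{app:encoder}

\subsection{A quantization problem}

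Fix $1\le a<\infty$. The source is $U=(F,S)$, where $S$ is a uniform bit independent of $F$. The flag $F$ takes the values $0,1,2$ with probabilities $1-2p,p,p$. The rational number $0<p\le1/4$ will be chosen small, depending only on $a$.

A \emph{rule} produces bits $\hat S_i=\phi_i(U^{i+a})$. A disagreement $\hat S_i\ne S_i$ costs $\lambda_{F_i}$, where $(\lambda_0,\lambda_1,\lambda_2)=(0,2,\theta)$ and $\theta\in[\frac32,2]$. Define
\begin{equation}\label{eq:lagr}
\Lambda(\theta)=\lim_{n\to\infty}\frac1n\min_\phi\Big(H(\hat S^n|F^n)+\E[\text{total cost}]\Big).
\end{equation}
The limit exists by subadditivity. We may take $\hat S_i=0$ when $F_i=0$. Independent randomization does not help a rule, since conditioning on it cannot increase the entropy.

A time is active if $F_i\ne0$, and clusters are now defined with gaps at most $a$. Consider the part of a cluster that begins at an active time $0$. Fix the visible flags $\tau=(F_0,\ldots,F_a)$. Let $\Pr(S_0=1)=\beta$, and let the other bits and the later flags be independent with their usual distributions. Denote by $J_\tau(\beta)$ the infimum, over rules for this part, of the entropy of its outputs given all flags plus their expected cost. Let $\bar J_f$ be the average of $J_\tau$ given $F_0=f$.

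The expected size of this part is at most a constant $\kappa$ that depends only on $a$. Copying the source shows that $0\le J_\tau\le\kappa$. For a fixed rule, the objective is affine in $\theta$ and concave in $\beta$. Thus $J_\tau$ is concave in each variable. It is $\kappa$-Lipschitz in $\theta$, and $4\kappa$-Lipschitz in $\beta$ on $[\frac14,\frac34]$. Complementing $S_0$ and $\hat S_0$ gives $J_\tau(\beta)=J_\tau(1-\beta)$.

Write $J_{f,f'}$ for $J_\tau$ when $F_0=f$, $F_a=f'$, and all flags in between are zero.

\begin{lemma}\label{lem:dp}
For $f,f'\in\{1,2\}$,
\begin{align}
\Lambda(\theta)&=p(1-2p)^a\big(\bar J_1(\tfrac12)+\bar J_2(\tfrac12)\big),\label{eq:dp1}\\
J_{f,0}(\beta)&=\lambda_f\min(\beta,1-\beta),\label{eq:dp2}\\
J_{1,f'}(\beta)&=\min_{\phi:\{0,1\}^2\to\{0,1\}}\Big(H(\hat S)+2\Pr(\hat S\ne S)+\E\big[\bar J_{f'}(\beta')\big]\Big).\label{eq:dp3}
\end{align}
In \eqref{eq:dp3}, $S$ has parameter $\beta$, $S'$ is an independent uniform bit, $\hat S=\phi(S,S')$, and $\beta'=\Pr(S'=1|\hat S)$.
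\end{lemma}

\begin{IEEEproof}
If a cluster starts at time $i$, the outputs of earlier clusters are functions of $U^{i-1}$. Expand the entropy in \eqref{eq:lagr} cluster by cluster, and condition each term on $U^{i-1}$, as in \cite{NG}. The cluster then contributes at least $J_\tau(\frac12)$. Using a nearly optimal rule on each cluster gives the matching upper bound. The ends of the sequence contribute $O(1)$. A cluster with first flag $f$ starts at a given time with probability $p(1-2p)^a$, which proves \eqref{eq:dp1}.

Equation \eqref{eq:dp2} compares the four maps of one bit, using $h(\beta)\ge2\min(\beta,1-\beta)$ and $\lambda_f\le2$.

For the upper bound in \eqref{eq:dp3}, use $\phi$ and continue with a nearly optimal rule for $\beta'$. For the lower bound, condition on the bits at the inactive times $1,\ldots,a-1$. The first output is then some $\phi(S_0,S_a)$. Later outputs may still use $S_0$. However, given the first output, $S_0$ can be simulated from $S_a$ and independent randomness. The continuation therefore contributes at least $\bar J_{f'}(\beta')$.
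\end{IEEEproof}

\subsection{The optimal maps}

The next $a$ flags are all zero with probability $1-O(p)$. Hence
\begin{equation}\label{eq:perturb}
\bar J_f=J_{f,0}+O(p)
\end{equation}
uniformly. The remainder also has Lipschitz constant $O(p)$ in $\theta$, and in $\beta$ on $[\frac14,\frac34]$. If we replace $\bar J_{f'}$ by $J_{f',0}$ in \eqref{eq:dp3} and put $\lambda=\lambda_{f'}$, we obtain the following values for $\beta\le\frac12$:
\begin{equation*}
\begin{array}{c|l}
\phi&\text{value}\\ \hline
0&2\beta+\lambda/2\\
S\wedge S'&h(\beta/2)+\beta+\lambda(1-\beta)/2\\
S\vee S'&h((1-\beta)/2)+1-\beta+\lambda\beta/2\\
S&h(\beta)+\lambda/2\\
S'&2\\
S\oplus S'&2+\lambda\beta
\end{array}
\end{equation*}
All sixteen maps arise from these by complementing $S'$ or the output. Complementing $S'$ leaves the objective in \eqref{eq:dp3} exactly unchanged. Complementing the output adds $2-4\Pr(\hat S\ne S)$.

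Let $\beta\in[\frac13,\frac25]$ and $\lambda\in[\frac32,2]$. Every map other than $0$ and the two versions of $S\wedge S'$ exceeds the first line by at least $0.08$. The smallest margin is $h(0.3)-0.8$, for $S\vee S'$. The second line minus the first equals
\begin{equation}
\frac\beta2\big(\vartheta(\beta)-\lambda\big),\qquad\text{where}\quad\vartheta(\beta)=\frac{h(\beta/2)}{\beta/2}-2 .
\end{equation}
On $[\frac13,\frac25]$, the function $\vartheta$ has a strictly negative derivative and takes its values in $[1.60,1.91]$. So $S\wedge S'$ is optimal with a uniform margin when $\lambda=2$. For $\beta=\frac12$ and $\lambda=2$, the maps $S\wedge S'$ and $S\vee S'$ are exactly equivalent by symmetry. Their value is $1+h(\frac14)<1.82$, while every inequivalent map has value at least $2$.

Define
\begin{equation}
\beta_0=\frac12,\qquad\beta_{k+1}=\frac{1-\beta_k}{2-\beta_k}.
\end{equation}
This is the update of the belief after observing $S\wedge S'=0$. All terms except $\beta_0$ lie in $[\frac13,\frac25]$. The update is injective and never returns to $\beta_0$, so the terms are distinct. By \eqref{eq:perturb} and the margins above, for small $p$ and all $k\ge0$,
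\begin{equation}\label{eq:and}
J_{1,1}(\beta_k)=h(\beta_k/2)+\beta_k+\frac{\beta_k}2\bar J_1(1)+\Big(1-\frac{\beta_k}2\Big)\bar J_1(\beta_{k+1}).
\end{equation}

\subsection{The corners}

For small $p$ and $\beta\in[\frac13,\frac25]$, the same margins give $J_{1,2}(\beta)=\min(G_0,G_\wedge)$. Here $G_0$ and $G_\wedge$ are the exact objectives in \eqref{eq:dp3} for the maps $0$ and $S\wedge S'$. Both are concave in $\theta$, and
\begin{equation}\label{eq:cross}
\frac2\beta(G_\wedge-G_0)=\vartheta(\beta)-\theta+\eta(\beta,\theta),
\end{equation}
where $\eta$ and its Lipschitz constants are $O(p)$.

Fix $p$ so small that, in addition, \eqref{eq:cross} is positive at $\theta=\frac32$, is negative at $\theta=2$, and decreases in each variable with slopes bounded away from zero. It then has a unique zero $\theta^\star(\beta)\in(\frac32,2)$, and the map $\theta^\star$ is injective. At this zero, the left derivative of the minimum is that of $G_0$. Its right derivative is that of $G_\wedge$, which is strictly smaller than the right derivative of $G_0$. Hence $J_{1,2}(\beta)$ has a corner at $\theta^\star(\beta)$.

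Now $\bar J_1(\beta_k)$ is a positive combination of concave functions of $\theta$, which include $J_{1,1}(\beta_k)$ and $J_{1,2}(\beta_k)$. By Lemma~\ref{lem:corner}, it has a corner at $\theta^\star(\beta_k)$ when $k\ge1$. By \eqref{eq:and}, it also inherits every corner of $\bar J_1(\beta_{k+1})$. It follows from \eqref{eq:dp1} that $\Lambda$ has a corner at each of the distinct points $\theta^\star(\beta_k)$, $k\ge1$.

\subsection{Embedding in the coordination problem}

Let $X=(\hat S,Z)\in\{0,1\}\times\{1,\ldots,8\}$ and $Y=Z$. The decoder outputs a flag and a bit. Then
\begin{equation}\label{eq:embed2}
H(F)+\Lambda(\theta)=\min\big\{H_\QQ(Z)+\E_\QQ[\text{cost}]:\ \QQ\in\A_{a,\infty},\ \QQ\big(V=(F,\hat S)\big)=1\big\}.
\end{equation}
Indeed, for codes that achieve a feasible $\QQ$, Fano's inequality gives $nH_\QQ(Z)\ge H(F^n,\hat S^n)-o(n)$. This proves that the minimum is at least the left side. Conversely, repeat a nearly optimal rule of fixed length. Describe each long block of $(F,\hat S)$ losslessly during the next block, using $Z$-sequences of a fixed type. The required rate is at most $\log6<\log8$.

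By \eqref{eq:embed2} and Lemma~\ref{lem:corner}, $\A_{a,\infty}$ is not finite-letter.

\section{Two finite lookaheads}\label{app:both}

\subsection{The source, the channel and the requirements}

Let $a+d\ge0$ and $(a,d)\ne(0,0)$. The source consists of uniform bits. We choose a set of offsets
\begin{equation}
\mc O=\begin{cases}
\{-d,\ldots,a\}&\text{in case (i): }a+d\ge1,\\
\{0,a\}&\text{in case (ii): }a=-d\ge1,\\
\{-2d,\ldots,-d\}&\text{in case (iii): }d=-a\ge1.
\end{cases}
\end{equation}
Its largest element is $a$. Put $\sigma=a-\min\mc O\ge1$ and $\mc X=\{0,1\}^{\mc O}$. The \emph{canonical encoder} is the shift register $X_j=U_{j+\mc O}$.

At each time, the channel independently draws one of four modes, each with probability $1/4$, and reveals the mode to the decoder.
\begin{itemize}
\item \emph{Clear:} the output is $X$.
\item \emph{Noisy:} the output is $y\in\mc X$ with probability proportional to $1+\mathbf 1(y=X)$.
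\item \emph{Erased:} there is no further output.
\item \emph{Partial:} the output is the coordinate $X(a)$. In cases (i) and (ii), this mode is replaced by an erasure.
\end{itemize}

Let $E_i$ be the event that some time in $[i-a,i+d]$ is clear or partial. In case (iii), let $E_i'$ be the event that time $i$ is partial or some time in $[i,i+d]$ is clear. Their probabilities $q$ and $q'$ do not depend on the code.

The decoder outputs $V=(\hat U,\hat X,B)\in\{0,1,\qm\}^2\times\{0,1\}$. Let $\mc F$ be the set of $\QQ\in\A_{a,d}$ that satisfy the following requirements:
\begin{itemize}
\item in all cases, $\hat U\in\{U,\qm\}$ almost surely and $\QQ(\hat U\ne\qm)=q$;
\item in case (ii), $X(0)=U$ almost surely;
\item in case (iii), $\hat X\in\{X(a),\qm\}$ almost surely and $\QQ(\hat X\ne\qm)=q'$.
\end{itemize}
The canonical encoder meets these requirements, because it reveals $U_i$ on $E_i$ and $X_i(a)$ on $E'_i$. Let $\Pi=\Pr(U_0=0\,|\,Y_j,\ j\le d)$ for the canonical encoder with a two-sided source sequence.

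\begin{lemma}\label{lem:forced}
For $0<\theta<1$,
\begin{equation}\label{eq:bet}
\max_{\QQ\in\mc F}\E_\QQ\big[B\cdot(\mathbf 1(U=0)-\theta)\big]=\E\big[(\Pi-\theta)^+\big].
\end{equation}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:forced}}

Under the canonical encoder, $\sigma$ consecutive clear times reveal all the current and earlier bits that later inputs will use. After such a run, the earlier past is irrelevant to the later bits. These runs occur infinitely often, so $\Pi$ almost surely depends on finitely many outputs. The choice $B=\mathbf 1(\Pi>\theta)$ therefore attains the right side of \eqref{eq:bet}.

For the converse, take codes that achieve some $\QQ\in\mc F$. We ignore a bounded number of times at both ends. A family of events indexed by time is \emph{negligible} if their average probability tends to zero.

\emph{Step 1: negligible events are locally impossible.} Fix a window length $L$ and condition on $G_t=(U^{t+a},Y^t)$. Call $U_{t+a+1},\ldots,U_{t+a+L}$ the fresh bits. The inputs at times $t+1,\ldots,t+L$ are now fixed functions of the fresh bits. Each $V_i$ with $i+d\le t+L$ is a fixed function of the outputs in the window.

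Every possible joint value of the fresh bits and these outputs has conditional probability at least some $c_L>0$, which does not depend on the code. An event determined by these variables thus has conditional probability zero or at least $c_L$. Consequently, for all but a vanishing proportion of the pairs $(t,G_t)$, any fixed finite collection of negligible events in the window is impossible. We call such pairs good.

\emph{Step 2: the decoder recovers $U_i$ on $E_i$.} Take $t=i-a-1$ and $L=a+d+1$. Outside $E_i$, every output in the window is possible under every input, so both values of $U_i$ remain possible. At a good pair, a wrong bit is impossible, and hence $\hat U_i=\qm$. So the events $E_i^c\cap\{\hat U_i\ne\qm\}$ are negligible. Since $\QQ(\hat U\ne\qm)=\Pr(E_i)$, the events $E_i\cap\{\hat U_i\ne U_i\}$ are negligible too.

In case (iii), consider a good pair and the pattern in which time $j$ is partial and the rest of the window is erased. It shows that $X_j(a)$ determines $U_{j+a}$. Thus $X_j(a)$ equals $U_{j+a}$ up to a fixed complementation, for each $j$ in the window. Now take $t=i-1$ and $L=d+1$. Outside $E_i'$, changing $U_{i+a}$ changes $X_i(a)$ but leaves the observed outputs possible. The preceding argument then shows that the events $E_i'\cap\{\hat X_i\ne X_i(a)\}$ are negligible.

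\emph{Step 3: the encoder is canonical up to relabeling.} Fix a large $L$, a good pair, and a time $j$ with $t+\sigma<j\le t+L-\sigma$. The bits $U_{j+\mc O}$ are fresh. Consider the pattern in which $j$ is clear and the rest of the window is erased.

In case (i), Step 2 shows that $X_j$ determines $U_i$ for $j-d\le i\le j+a$. In case (ii), it determines $U_{j+a}$, and $X_j(0)=U_j$. In case (iii), it determines $X_i(a)$, and hence $U_{i-d}$, for $j-d\le i\le j$. In every case, $U_{j+\mc O}=\psi_j(X_j)$ for some map $\psi_j:\mc X\to\mc X$. This map is onto, so it is a bijection.

The clear and noisy modes commute with every bijection of $\mc X$. In case (iii), $\psi_j$ preserves or complements the coordinate $a$. The decoder's observation at time $j$ is therefore a relabeling of the canonical one.

\emph{Step 4: the bound.} Choose the window so that $i+d=t+L-\sigma$. Give the decoder $G_t$ and the first $\sigma$ fresh bits. These determine the first $\sigma$ inputs in the window, and Step 3 applies to all later inputs up to time $i+d$. At a good pair, it follows that
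\begin{equation}
\E\big[B_i(\mathbf 1(U_i=0)-\theta)\,\big|\,G_t\big]\le\E\big[(\Pi_L-\theta)^+\big],
\end{equation}
where $\Pi_L$ is the canonical posterior with this remote past revealed. With probability tending to one as $L\to\infty$, a run of $\sigma$ clear times separates that past from the first use of $U_i$. In that event $\Pi_L=\Pi$. Averaging over $i$, and letting $n\to\infty$ and then $L\to\infty$, proves \eqref{eq:bet}.

\subsection{The corners}

Fix $k\ge1$ and put $j_0=-a-k\sigma$. Consider the following event of positive probability for the canonical encoder. The $\sigma$ times ending at $j_0$ are clear and show only zeros. The times $j_0+\sigma,\ldots,j_0+k\sigma$ are noisy and show the all-zero word. All other times in $(j_0,d]$ are erased.

Let $\pi_l$ be the posterior probability that $U_{j_0+l\sigma+a}=0$, given the outputs up to time $j_0+l\sigma$. Then $\pi_0=1$. For $l\ge1$, the input at that time contains this bit, the corresponding bit for $l-1$, and $|\mc O|-2$ bits observed nowhere else. With $\mu=2^{2-|\mc O|}$, Bayes' rule gives
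\begin{equation}
\pi_l=\frac{1+\mu\pi_{l-1}}{2+\mu\pi_{l-1}}.
\end{equation}
This update is strictly increasing and $\pi_1<\pi_0$, so the $\pi_l$ are distinct. On the event above, $\Pi=\pi_k$. Thus $\Pi$ has infinitely many atoms in $(0,1)$, and each is a corner of the convex function \eqref{eq:bet}. By Lemma~\ref{lem:corner}, $\A_{a,d}$ is not finite-letter. This completes the proof of Theorem~\ref{th:main}.

\section{Proof of Corollary \ref{cor:classical}}\label{app:corollary}

In each problem, we recover a function with infinitely many corners from the optimal performance, using operations that preserve the finite-letter property.

1) Use the source of App.~\ref{app:decoder} with $d=k$. Give distortion $K$ to an error and $\theta$ to the symbol $\qm$ at an active time. The achievable triples of rate, frequency of $\qm$ and frequency of errors form a closed set, and rates above $2$ are unnecessary. By compactness, $\inf_D(R(D)+D)$ tends to $\Lambda(\theta)$ as $K\to\infty$.

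2) Use the source $(F,S)$ of App.~\ref{app:encoder}, with $a=k$, as the state. The input $X\in\{0,1,2\}$ costs $\lambda_X$. The output is constant if $F=0$, and is $(F,S\oplus\mathbf 1(X=F))$ otherwise. We claim that the capacity-cost function satisfies
\begin{equation}
\sup_{\Gamma\ge0}\big(C(\Gamma)-\Gamma\big)=2p-\Lambda(\theta).
\end{equation}
For each message, the output bits form a rule $\hat S^n$, and the input cost is at least the cost of this rule. The flags are independent of the message, so Fano's inequality gives
\begin{equation}
nR\le I(M;Y^n|F^n)+o(n)\le2pn-H(\hat S^n|M,F^n)+o(n).
\end{equation}
Together with \eqref{eq:lagr}, this proves the upper bound.

For the lower bound, we shift a quantizer, as in \cite{ESZ}. Take a nearly optimal rule $\phi$ of length $m$ and independent uniform bits $T^m$. At each active time, the encoder produces the output bit $T_i\oplus\phi_i\big(F^{i+a},(S\oplus T)^{i+a}\big)$. The expected cost is that of $\phi$. Since $S^m\oplus T^m$ is independent of $T^m$, these output bits are uniform given the flags. Hence $I(T^m;Y^m)=2pm-H(\hat S^m|F^m)$, where $\hat S^m$ is the output of $\phi$. The channel coding theorem, applied to blocks of length $m$, proves the claim.

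3) Use the same source, with reproduction $(\hat F,\hat S)$. The distortion is the cost of App.~\ref{app:encoder} plus $K\mathbf 1(\hat F\ne F)$. Nearly optimal reproductions have a frequency $O(1/K)$ of wrong flags. By Fano's inequality, the infimum of entropy rate plus distortion tends to $H(F)+\Lambda(\theta)$ as $K\to\infty$.

4) Use case (i) of App.~\ref{app:both} with $(a,d)=(0,k)$. The requirements and the objective \eqref{eq:bet} involve only $(U,V)$. The achievable distributions of $(U,V)$ form a compact convex set. A distribution belongs to it exactly when its expected distortion is at least the optimal distortion for every table. A finite-letter formula for the optimal distortion would therefore make \eqref{eq:bet} finite-letter.

\begin{thebibliography}{99}
\bibitem{GHN} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, 2006.
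\bibitem{CPC} P. Cuff, H. Permuter, and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{CS} P. Cuff and C. Schieler, ``Hybrid codes needed for coordination over the point-to-point channel,'' in \emph{Proc. Allerton Conf.}, 2011, arXiv:1110.0425.
\bibitem{LT} M. Le Treust, ``Joint empirical coordination of source and channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, pp.~5087--5114, 2017, arXiv:1406.4077.
\bibitem{LLB} B. Larrousse, S. Lasaulce, and M. Bloch, ``Coordination in distributed networks via coded actions with application to power control,'' arXiv:1501.03685, 2015.
\bibitem{WE} T. Weissman and A. El Gamal, ``Source coding with limited-look-ahead side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{WZ} A. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
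\bibitem{Sh58} C. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, 1958.
\bibitem{GP} S. Gel'fand and M. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{NG} D. Neuhoff and R. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{AW} H. Asnani and T. Weissman, ``On real time coding with limited lookahead,'' arXiv:1105.5755, 2011.
\bibitem{Ko} J. K\"orner, ``The concept of single-letterization in information theory,'' in \emph{Open Problems in Communication and Computation}, Springer, 1987.
\bibitem{Li} C. T. Li, ``First-order theory of probabilistic independence and single-letter characterizations of network capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{HMM} ``Local incompatibility of entropy rates for hidden Markov models under embeddings,'' arXiv:2612.30651.
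\bibitem{Unc} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{Wi} A. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.
\bibitem{GMM} A. G\'omez, C. Mej\'ia, and J. Montoya, ``Defining the almost-entropic regions by algebraic inequalities,'' \emph{Int. J. Inf. Coding Theory}, vol.~4, 2017.
\bibitem{Bl} D. Blackwell, ``The entropy of functions of finite-state Markov chains,'' in \emph{Trans. First Prague Conf. Inf. Theory}, 1957.
\bibitem{WV} J. Walrand and P. Varaiya, ``Optimal causal coding-decoding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{BMT} V. Borkar, S. Mitter, and S. Tatikonda, ``Optimal sequential vector quantization of Markov sources,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
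\bibitem{DVP} B. Derrida, J. Vannimenus, and Y. Pomeau, ``Simple frustrated systems: chains, strips and squares,'' \emph{J. Phys. C}, vol.~11, 1978.
\bibitem{BC} ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\end{thebibliography}

\end{document}
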